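# Model Selection for Projection Estimators without Talagrand's Inequality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Given a collection of finite-dimensional models for an unknown density, one may choose among them by minimizing a least-squares contrast plus a penalty. Birgé & Massart (1997), hereafter BM, proved that a penalty essentially proportional to the dimension achieves, within a constant factor, the best compromise between bias and variance in the collection. Their result holds for every moment of the loss. It comes in four versions: Theorems 3 and 4 of BM treat nested models, and Theorems 5 and 6 treat general collections.

The proofs of this result that we know all rest on a substantial concentration theorem. BM apply the inequality of Talagrand (1994) to a weighted empirical process. The improved treatments of Massart (2007, Chapter 7) and Lerasle (2012) use sharper forms of that inequality, such as the one obtained by Bousquet (2002) with the entropy method. Lerasle, Magalhães & Reynaud-Bouret (2016) assume a bounded density and use instead an exponential inequality for degenerate U-statistics, which goes back to Giné, Latała & Zinn (2000). These later works also contain finer results, such as leading constants close to one, which we do not pursue.

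We shall prove all four theorems from first principles. Talagrand's inequality is replaced by a single exponential moment bound, Theorem 1 below. Its proof adds the observations one at a time and uses only the maximization of a quadratic function over a convex set and the inequality $e^z\le 1+z+z^2$ for $z\le1$. No symmetrization, entropy method, chaining, peeling or weighting is needed. The assumptions are those of BM, and the admissible penalties are explicit and include theirs.

The idea behind Theorem 1 comes from sequential prediction, where it is the standard analysis of "follow the regularized leader" (see Orabona (2019)). Kakade, Sridharan & Tewari (2008), Rakhlin & Sridharan (2017) and Lugosi & Neu (2023) have used regret arguments to bound suprema and generalization errors, and the martingale method of Pinelis (1994) is related. The closest of these works is Rakhlin & Sridharan (2017), where a negative quadratic term also serves to absorb a conditional variance. Suprema containing such a term are the offset processes of Liang, Rakhlin & Sridharan (2015). Their exponential moments have been bounded by Kanade, Rebeschini & Vaškevičius (2022) through an exponential Efron–Stein inequality, and by Puchkin & Zhivotovskiy (2023) through chaining and Talagrand's inequality.

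What we have not found elsewhere is Theorem 1 itself, and the observation that it suffices for both nested and non-nested model selection. From BM we keep, and prove again, the initial comparison of contrasts and the truncation that reduces their last theorem to the preceding one.

## 2 The statistical framework

### 2.1 The model and the estimators

Let $X_1,\dots,X_n$ be i.i.d. with density $s\in\mathbb L^2(\mu)$. We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mu)$ and set
$$
Pt=\int ts\,d\mu,\qquad \nu_n(t)=\frac1n\sum_{i=1}^n t(X_i)-Pt,\qquad \gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^n t(X_i).
$$

Fix a subspace $\bar{\mathcal S}_n$ of $\mathbb L^2(\mu)$ of finite dimension $N_n$. For each $m$ in a finite set $\mathcal M_n$, the sieve $S_m$ is a nonempty convex subset of a subspace $\bar S_m\subset\bar{\mathcal S}_n$ of dimension $D_m\ge1$. The sieves are taken closed so that projections exist, and $t_m$ denotes the projection of $t$ onto $S_m$.

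Given a nonnegative, possibly random, penalty, the penalized projection estimator $\tilde s\in S_{\tilde m}$ is obtained by minimizing $\gamma_n(t)+\mathrm{pen}(m)$ over $m\in\mathcal M_n$ and $t\in S_m$. We denote by $\bar s_n$ the projection of $s$ onto $\bar{\mathcal S}_n$ and by $\hat s_n$ the minimizer of $\gamma_n$ over $\bar{\mathcal S}_n$.

In a finite-dimensional function space we fix versions of the elements of a basis, so that $t\mapsto t(x)$ is linear and continuous. By separability, a bound on $t(X_i)$ that holds almost surely for each $t$ in a set then holds almost surely for all of them at once.

### 2.2 The assumptions

Let $\Theta_m(x)=\sup\{t^2(x)\mid t\in\bar S_m,\ \|t\|\le1\}$. By the Cauchy–Schwarz inequality, $\Theta_m=\sum_\lambda\varphi_\lambda^2$ for every orthonormal basis $\{\varphi_\lambda\}$ of $\bar S_m$. Either form of the nestedness assumption of BM therefore implies the following.

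**N:** *The spaces $\bar S_m$ are totally ordered by inclusion and have distinct dimensions. For some positive constants $\Gamma,\Phi$ and all $m$, one has $D_m\le n\Gamma^{-2}$ and $\|\Theta_m\|_\infty\le\Phi^2D_m$.*

For general collections we use their second assumption.

**B:** *The quantity $R_n(s)=\sup\{Pt^2\mid t\in\bar{\mathcal S}_n,\ \|t\|\le1\}$ is finite, and weights $L_m\ge1$ are given with $\sum_m e^{-L_mD_m}\le\Delta$.*

## 3 Presentation of the method

The letters $C,C'$ denote constants that may change from line to line. We shall use twice the convexity inequality
$$
(x+y)^2\le \frac{x^2}{\rho}+\frac{y^2}{1-\rho},\qquad 0<\rho<1. \tag{1}
$$
The first step is deterministic.

**Lemma 1** *For all $m\in\mathcal M_n$ and $0<\rho<1$,*
$$
(1-\rho)\|\tilde s-s\|^2\le\frac{\|s-s_m\|^2}{1-\rho}+\mathrm{pen}(m)-\mathrm{pen}(\tilde m)+\Big[2\nu_n(\tilde s-s_m)-\rho^2\|\tilde s-s_m\|^2\Big]. \tag{2}
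$$

*Proof:* Since $\gamma_n(t)=\|t-s\|^2-\|s\|^2-2\nu_n(t)$, the definition of $\tilde s$ gives
$$
\|\tilde s-s\|^2\le\|s-s_m\|^2+\mathrm{pen}(m)-\mathrm{pen}(\tilde m)+2\nu_n(\tilde s-s_m).
$$
By (1), $\rho^2\|\tilde s-s_m\|^2\le\rho\|\tilde s-s\|^2+\rho^2(1-\rho)^{-1}\|s-s_m\|^2$. Add the two inequalities and use $1+\rho^2/(1-\rho)\le1/(1-\rho)$. □

It remains to show that the penalty compensates for the bracket in (2). On a single model, Theorem 1 will control the bracket in exponential moment. Part (ii) of the next lemma then handles all models and all moments together.

**Lemma 2** *(i) If $Y_1,\dots,Y_n$ are i.i.d., square integrable and at most 1, then*
$$
\log\mathbb E\,e^{Y_1+\dots+Y_n}\le n\,(\mathbb EY_1+\mathbb EY_1^2).
$$
*(ii) For any finite family of random variables $Y_k$ and any $p>0$,*
$$
\mathbb E\big[\max_k\,(Y_k)_+^p\big]\le p^p\sum_k\mathbb E\,e^{Y_k}.
$$

*Proof:* For (i), use $e^z\le1+z+z^2$ for $z\le1$, and then $1+x\le e^x$. For (ii), use $y_+/p\le e^{y/p}$. □

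## 4 The theorems

### 4.1 An exponential inequality

**Theorem 1** *Let $T$ be a nonempty compact convex subset of a finite-dimensional subspace of $\mathbb L^2(\mu)$. Assume that all differences of elements of $T$ lie in a space $H$ with orthonormal basis $\varphi_1,\dots,\varphi_D$. Let $b,v,V$ be positive numbers such that, for all $t\in T$,*
$$
t(X_1)-Pt\le b\ \text{ a.s.},\qquad \mathrm{Var}\,t(X_1)\le v\|t\|^2,\qquad \sum_{\lambda=1}^D\mathrm{Var}\,\varphi_\lambda(X_1)\le V.
$$
*Then, for $\alpha>0$ and $0<\tau\le1/b$,*
$$
\log\mathbb E\exp\Big(\tau n\sup_{t\in T}\big[\nu_n(t)-(\alpha+\tau v)\|t\|^2\big]\Big)\le\frac{\tau e^{\tau b}\,V}{4\alpha}. \tag{3}
$$

Two features of (3) will matter. The factor $e^{\tau b}$ tends to one with $\tau b\to0$, which gives the constant $1+\theta$ in the nested case. Moreover, the basis need not be bounded, which is what the non-nested case requires.

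### 4.2 Selecting the order of an expansion

**Theorem 2 (BM, Theorem 3)** *Suppose that **N** holds and that $\mathrm{pen}(m)=(1+\theta)\Phi^2D_m/n$ with $\theta>0$. For every $q\ge1$,*
$$
\mathbb E\|\tilde s-s\|^q\le C\inf_{m\in\mathcal M_n}\Big[\|s-s_m\|^2+\frac{D_m}n\Big]^{q/2}, \tag{4}
$$
*where $C=C(q,\|s\|,\Phi,\Gamma,\theta)$.*

**Theorem 3 (BM, Theorem 4)** *Suppose that **N** holds, that $P\Theta_m\ge aD_m$ for some $a>0$ and all $m$, and that*
$$
\mathrm{pen}(m)=\frac{1+\theta}{n^2}\sum_{i=1}^n\Theta_m(X_i),\qquad\theta>0.
$$
*Then (4) holds for every $q\ge1$, with $C=C(q,\|s\|,\Phi,\Gamma,a,\theta)$.*

**Remark:** The penalties of BM involve a universal constant $\kappa_2\ge1$ taken from Talagrand's inequality. Their factors $\kappa_2^2\Phi^2+\theta'$ and $\kappa_2^2+\theta'$, with $\theta'>0$, are of the forms $(1+\theta)\Phi^2$ and $1+\theta$, so the original statements are included. That $\kappa_2$ can be replaced by one is already known from Massart (2007).

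### 4.3 Selecting a subset of a basis

As in BM, the next two theorems apply to any collection of sieves, subsets of a basis being the main example.

**Theorem 4 (BM, Theorem 5)** *Suppose that **B** holds with $R_n(s)\le B_n$, and that $\|t\|_\infty\le B_n$ for all $t\in\bigcup_mS_m$. Let $\tilde\Omega$ be any event on which $\mathrm{pen}(m)\ge20B_nL_mD_m/n$ for all $m$. For every $q\ge1$,*
$$
\mathbb E\big[\|\tilde s-s\|^q\,\mathbb I_{\tilde\Omega}\big]\le C(q)\Big[\inf_{m\in\mathcal M_n}\Big(\|s-s_m\|^q+\mathbb E\big[\mathrm{pen}(m)^{q/2}\,\mathbb I_{\tilde\Omega}\big]\Big)+\Delta\Big(\frac{B_n}n\Big)^{q/2}\Big].
$$

**Theorem 5 (BM, Theorem 6)** *Suppose that **B** holds, that $\mu$ is finite, and that $N_n=n/(\theta_n\log n)$ for a sequence $\theta_k\to\infty$. Let $\{\varphi_\lambda\}$ be an orthonormal basis of $\bar{\mathcal S}_n$ with $\|\varphi_\lambda\|_\infty\le\Phi\sqrt{N_n}$. Let $\psi$ be a function on $\bar{\mathcal S}_n$ such that $\|t_m\|_\infty\le\psi(t)$ for all $t$ and $m$, and*
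$$
|\psi(\hat s_n)-\psi(\bar s_n)|\le\Phi'\sqrt{N_n}\,\max_\lambda|\nu_n(\varphi_\lambda)|. \tag{5}
$$
*Take $\mathrm{pen}(m)=K(\psi(\hat s_n)+K')L_mD_m/n$ with $K\ge40$ and $K'>0$. If $R_n(s)\le\psi(\bar s_n)+K'$ and $\Psi(s)=\sup_n\psi(\bar s_n)<\infty$, then for every $q\ge1$,*
$$
\mathbb E\|\tilde s-s\|^q\le C\inf_{m\in\mathcal M_n}\Big[\|s-s_m\|^2+\frac{L_mD_m}n\Big]^{q/2}+C'n^{-q/2},
$$
*where $C=C(q,K,K',\Delta,\Psi(s))$ and $C'=C'(q,K',\Phi,\Phi',\{\theta_k\},\Psi(s),\|s\|)$.*

**Remarks:**

- In place of 20 and 40, BM have $\kappa=\kappa_1^{-1}(3+5\sqrt2\kappa_2+4\kappa_2^2)$ and $2\kappa$, where $\kappa_1$ is the constant in the exponent of their inequality (13). Apply that inequality to a single symmetric $\pm1$ variable and let $n\to\infty$. This gives $\mathbb P[\mathcal N(0,1)\ge\kappa_2+x]\le e^{-\kappa_1x^2}$ for all $x>0$, so $\kappa_1\le1/2$. Hence $\kappa>28$, and our conditions are weaker than theirs.
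- As in the proof of BM, the measure $\mu$ is regarded as fixed, and its total mass enters $C'$. The square on $\|s-s_m\|$ is missing from their printed Theorem 6, but their proof and applications have the form stated here.

## 5 Proofs

### 5.1 Proof of Theorem 1

Put $g_i(t)=t(X_i)-Pt$ and, for $0\le i\le n$,
$$
W_i(t)=\sum_{j=1}^i\big[g_j(t)-\tau v\|t\|^2\big]-n\alpha\|t\|^2,\qquad M_i=\max_{t\in T}W_i(t).
$$
Then $M_0\le0$, and the left side of (3) is $\log\mathbb E\,e^{\tau M_n}$.

Fix $i\ge1$ and condition on $X_1,\dots,X_{i-1}$. Let $u$ maximize $Q(t)=W_{i-1}(t)-\tau v\|t\|^2$ over $T$. The point $u$ does not depend on $X_i$. The function $Q$ is a linear form minus $c\|t\|^2$ with $c\ge n\alpha$. Since $T$ is convex, the derivative of $Q$ at $u$ in the direction $t-u$ is nonpositive for $t\in T$. Therefore
$$
Q(t)\le Q(u)-n\alpha\|t-u\|^2\le M_{i-1}-\tau v\|u\|^2-n\alpha\|t-u\|^2.
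$$
As $W_i=Q+g_i$, it follows that
$$
M_i\le M_{i-1}-\tau v\|u\|^2+G,\qquad\text{where}\quad G=\max_{t\in T}\big[g_i(t)-n\alpha\|t-u\|^2\big]. \tag{6}
$$

We bound $G$ in two ways. First, $g_i(u)\le G\le b$. Second, since $t-u\in H$,
$$
G-g_i(u)\le\max_{h\in H}\big[g_i(h)-n\alpha\|h\|^2\big]=\frac1{4n\alpha}\sum_{\lambda=1}^Dg_i(\varphi_\lambda)^2.
$$
The mean value theorem combines these bounds into
$$
e^{\tau G}\le e^{\tau g_i(u)}+\frac{\tau e^{\tau b}}{4n\alpha}\sum_{\lambda=1}^Dg_i(\varphi_\lambda)^2.
$$
The variable $\tau g_i(u)$ is centered and at most 1. Integrating with respect to $X_i$ and using $e^z\le1+z+z^2$, we get
$$
\mathbb E\big[e^{\tau G}\mid X_1,\dots,X_{i-1}\big]\le1+\tau^2v\|u\|^2+\frac{\tau e^{\tau b}V}{4n\alpha}\le\exp\Big(\tau^2v\|u\|^2+\frac{\tau e^{\tau b}V}{4n\alpha}\Big).
$$
The term in $\|u\|^2$ cancels against the one in (6), so that
$$
\mathbb E\,e^{\tau M_i}\le\exp\Big(\frac{\tau e^{\tau b}V}{4n\alpha}\Big)\,\mathbb E\,e^{\tau M_{i-1}}.
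$$
Iterating over $i=1,\dots,n$ proves (3). □

### 5.2 An inequality for $\chi^2$ statistics

Define $\chi_k=\sup\{\nu_n(t)\mid t\in\bar S_k,\ \|t\|\le1\}$.

**Proposition 1** *Suppose that **N** holds and that $V_k\ge\max(P\Theta_k,\,aD_k)$ with $a>0$. For $0<\varepsilon\le1$ and $\delta=\varepsilon\,(2\Phi/\Gamma+\Phi\|s\|/\sqrt a)^{-1}$,*
$$
\log\mathbb E\exp(\delta\sqrt n\,\chi_k)\le\delta(1+\varepsilon)\sqrt{V_k}.
$$

*Proof:* Let $T$ be the unit ball of $H=\bar S_k$. For $t\in T$ we have
$$
\|t\|_\infty\le\Phi\sqrt{D_k}\le\Phi\sqrt n/\Gamma,\qquad Pt^2\le\|t\|_\infty\|t\|\,\|s\|\le\Phi\sqrt{D_k}\,\|s\|\,\|t\|^2.
$$
We apply Theorem 1 with
$$
b=\frac{2\Phi\sqrt n}\Gamma,\qquad v=\Phi\|s\|\sqrt{\frac{V_k}a},\qquad V=V_k,\qquad\tau=\frac\delta{\sqrt n},\qquad\alpha=\frac12\sqrt{\frac{V_k}n},
$$
which is allowed because $\tau b=2\delta\Phi/\Gamma\le1$. The supremum in (3) is at least $\chi_k-\alpha-\tau v$, and $e^{\tau b}\le1+2\tau b$. Hence
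$$
\log\mathbb E\exp(\delta\sqrt n\,\chi_k)\le\delta\sqrt{V_k}\,\frac{1+e^{\tau b}}2+\delta^2v\le\delta\sqrt{V_k}\Big(1+\frac{2\delta\Phi}\Gamma+\frac{\delta\Phi\|s\|}{\sqrt a}\Big).\qquad\square
$$

### 5.3 Proof of Theorems 2 and 3

For Theorem 2, set $V_k=\Phi^2D_k$ and $a=\Phi^2$. For Theorem 3, set $V_k=P\Theta_k$. Choose $\varepsilon,\rho\in(0,1)$, depending only on $\theta$, such that $(1+2\varepsilon)^2\rho^{-3}\le1+\theta/2$, and define
$$
\xi=\max_k\Big(\sqrt n\,\chi_k-(1+2\varepsilon)\sqrt{V_k}\Big)_+,\qquad\zeta=\max_k\Big((1+\theta/2)V_k-n\,\mathrm{pen}(k)\Big)_+.
$$
The $D_k$ are distinct positive integers, so Proposition 1 and Lemma 2(ii) give
$$
\mathbb E\,\xi^q\le(q/\delta)^q\sum_{D\ge1}e^{-\delta\varepsilon\sqrt{aD}}\le C.
$$

In Theorem 2, $\zeta=0$. In Theorem 3, apply Lemma 2(i) to $Y_i=-\eta(1+\theta)\Theta_k(X_i)/n$, where $\eta=\theta\Gamma^2/[4(1+\theta)^2\Phi^2]$. Since $P\Theta_k^2\le n\Phi^2\Gamma^{-2}V_k$, we get
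$$
\log\mathbb E\,e^{-\eta n\,\mathrm{pen}(k)}\le-\eta(1+\theta)V_k+\eta^2(1+\theta)^2\Phi^2\Gamma^{-2}V_k=-\eta(1+3\theta/4)V_k.
$$
Lemma 2(ii) then gives
$$
\mathbb E\,\zeta^{q/2}\le\Big(\frac q{2\eta}\Big)^{q/2}\sum_{D\ge1}e^{-\eta\theta aD/4}\le C.
$$

Now fix $m$, and let $k$ be whichever of $m$ and $\tilde m$ has the larger dimension. Then $\tilde s-s_m\in\bar S_k$, so the bracket in (2) is at most $\sup_x(2\chi_kx-\rho^2x^2)=\chi_k^2/\rho^2$. By (1),
$$
\frac{n\chi_k^2}{\rho^2}\le\frac{(1+2\varepsilon)^2V_k}{\rho^3}+\frac{\xi^2}{\rho^2(1-\rho)}\le n\,\mathrm{pen}(k)+\zeta+\frac{\xi^2}{\rho^2(1-\rho)}.
$$
Since $\mathrm{pen}(k)\le\mathrm{pen}(m)+\mathrm{pen}(\tilde m)$, Lemma 1 yields
$$
\|\tilde s-s\|^2\le C(\theta)\Big[\|s-s_m\|^2+\mathrm{pen}(m)+\frac{\xi^2+\zeta}n\Big].
$$
In both theorems $\mathrm{pen}(m)\le(1+\theta)\Phi^2D_m/n$. Raising to the power $q/2$, taking expectations and using $D_m\ge1$ proves (4). □

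### 5.4 Proof of Theorems 4 and 5

We begin with Theorem 4. Fix $m$ and set, for $k\in\mathcal M_n$,
$$
Z_k=\sup_{t\in S_k}\Big[2\nu_n(t-s_m)-\tfrac34\|t-s_m\|^2\Big].
$$
The convex set $T=S_k-s_m$ is closed, uniformly bounded and finite-dimensional, hence compact. Apply Theorem 1 to it with
$$
H=\bar S_k,\qquad b=4B_n,\qquad v=B_n,\qquad V=B_nD_k,\qquad\tau=\frac1{4B_n},\qquad\alpha=\frac18.
$$
Since $\alpha+\tau v=3/8$, this gives
$$
\log\mathbb E\exp\Big(\frac{nZ_k}{8B_n}\Big)\le\frac e2D_k\le\frac32L_kD_k.
$$
By Lemma 2(ii) and Assumption **B**,
$$
Y=\max_k\Big(\frac{nZ_k}{8B_n}-\frac52L_kD_k\Big)_+\qquad\text{satisfies}\qquad\mathbb E\,Y^{q/2}\le(q/2)^{q/2}\Delta. \tag{7}
$$
On $\tilde\Omega$ we have $Z_{\tilde m}-\mathrm{pen}(\tilde m)\le8B_nY/n$. Lemma 1 with $\rho^2=3/4$ therefore shows that, on this event,
$$
\|\tilde s-s\|^2\le C\Big[\|s-s_m\|^2+\mathrm{pen}(m)+\frac{B_nY}n\Big] \tag{8}
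$$
with a numerical constant $C$. Theorem 4 follows from (7) and (8). □

For Theorem 5, put $R=\psi(\bar s_n)+K'$, which lies in $[K',\Psi(s)+K']$, and define
$$
B_n=\frac{4R}3,\qquad\tilde\Omega=\Big\{\max_\lambda|\nu_n(\varphi_\lambda)|\le\frac R{3\Phi'\sqrt{N_n}}\Big\}.
$$
On $\tilde\Omega$, (5) gives $B_n/2\le\psi(\hat s_n)+K'\le B_n$. Thus, for all $k$,
$$
20B_nL_kD_k/n\le\mathrm{pen}(k)\le KB_nL_kD_k/n.
$$

By Pythagoras' theorem, $s_k$ is the projection of $\bar s_n$ onto $S_k$, so $\|s_k\|_\infty\le\psi(\bar s_n)\le B_n$. Also $\gamma_n(t)=\|t-\hat s_n\|^2-\|\hat s_n\|^2$ on $\bar{\mathcal S}_n$. Hence $\tilde s$ is the projection of $\hat s_n$ onto $S_{\tilde m}$, and $\|\tilde s\|_\infty\le\psi(\hat s_n)$.

Consequently the nonrandom closed convex sets $S_k'=\{t\in S_k\mid\|t\|_\infty\le B_n\}$ contain $s_k$, and $\tilde s\in S'_{\tilde m}$ on $\tilde\Omega$. If $Z_k$ is defined with $S'_k$ in place of $S_k$, then (7) and (8) hold as before. Since $L_mD_m\ge1$, we obtain for every $m$
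$$
\mathbb E\big[\|\tilde s-s\|^q\,\mathbb I_{\tilde\Omega}\big]\le C(q,K,K',\Delta,\Psi(s))\Big[\|s-s_m\|^2+\frac{L_mD_m}n\Big]^{q/2}.
$$

It remains to treat the complement of $\tilde\Omega$. Let $c=\min\{1/(2\Phi),1/(6\Phi')\}$. The variables $Y_i=\pm c\,(\varphi_\lambda(X_i)-P\varphi_\lambda)/\sqrt{N_n}$ are centered, at most 1, and have variance at most $c^2R/N_n$. Lemma 2(i) and Markov's inequality give
$$
\mathbb P[\tilde\Omega^c]\le2N_n\exp\Big[-\frac{nR}{N_n}\Big(\frac c{3\Phi'}-c^2\Big)\Big]\le2N_n\,n^{-c^2K'\theta_n}.
$$
On the other hand, (5) and $\|\tilde s\|_\infty\le\psi(\hat s_n)$ imply that, almost surely,
$$
\|\tilde s-s\|\le\|s\|+\Big(\int d\mu\Big)^{1/2}\big(\Psi(s)+2\Phi\Phi'N_n\big).
$$
Since $N_n=O(n)$ and $\theta_n\to\infty$, these two bounds give $\mathbb E[\|\tilde s-s\|^q\,\mathbb I_{\tilde\Omega^c}]\le C'n^{-q/2}$. □

## 6 References

Birgé, L. & Massart, P. (1997), From model selection to adaptive estimation, *in* D. Pollard, E. Torgersen & G. L. Yang, eds, 'Festschrift for Lucien Le Cam', Springer, New York, pp. 55–87.

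Bousquet, O. (2002), 'A Bennett concentration inequality and its application to suprema of empirical processes', *Comptes Rendus Mathématique* **334**, 495–500.

Giné, E., Latała, R. & Zinn, J. (2000), Exponential and moment inequalities for U-statistics, *in* 'High Dimensional Probability II', Birkhäuser, Boston, pp. 13–38.

Kakade, S. M., Sridharan, K. & Tewari, A. (2008), On the complexity of linear prediction: risk bounds, margin bounds, and regularization, *in* 'Advances in Neural Information Processing Systems 21'.

Kanade, V., Rebeschini, P. & Vaškevičius, T. (2022), Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, arXiv:2202.11461.

Lerasle, M. (2012), 'Optimal model selection in density estimation', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**, 884–908.

Lerasle, M., Magalhães, N. & Reynaud-Bouret, P. (2016), Optimal kernel selection for density estimation, *in* 'High Dimensional Probability VII', Birkhäuser. arXiv:1511.02112.

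Liang, T., Rakhlin, A. & Sridharan, K. (2015), Learning with square loss: localization through offset Rademacher complexity, *in* 'Conference on Learning Theory'.

Lugosi, G. & Neu, G. (2023), Online-to-PAC conversions: generalization bounds via regret analysis, arXiv:2305.19674.

Massart, P. (2007), *Concentration Inequalities and Model Selection*, Lecture Notes in Mathematics 1896, Springer, Berlin.

Orabona, F. (2019), A modern introduction to online learning, arXiv:1912.13213.

Pinelis, I. (1994), 'Optimum bounds for the distributions of martingales in Banach spaces', *Annals of Probability* **22**, 1679–1706.

Puchkin, N. & Zhivotovskiy, N. (2023), Exploring local norms in exp-concave statistical learning, arXiv:2302.10726.

Rakhlin, A. & Sridharan, K. (2017), On equivalence of martingale tail bounds and deterministic regret inequalities, *in* 'Conference on Learning Theory'. arXiv:1510.03925.

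Talagrand, M. (1994), 'Sharper bounds for Gaussian and empirical processes', *Annals of Probability* **22**, 28–76.
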